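# Sharp limits on learning and testing an affine correction between stratified datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sites can be pooled when one transformation of the measurements makes their distributions agree in every stratum of the confounders. We determine how accurately an affine transformation of this kind can be learned, and how small a failure of agreement can be detected. Error is measured by the squared maximum mean discrepancy (MMD) with a Gaussian kernel, averaged over strata. Suppose there are $p\ge5$ features, $d$ strata and $m\ge2$ observations per stratum at each site, and let $n=dm$. With no assumptions on the distributions, both problems have minimax order
$$\min\Big\{1,\ \frac{p+\sqrt{pd}+\min(d,\ p\log m)}{n}\Big\},$$
up to absolute constants. The rate has four regimes. For fixed $p$, the familiar MMD error $\sqrt{\log n/n}$ can be improved to $n^{-1/2}$ when $d$ is bounded, but no method can improve it when $d$ is of order $\log n$.

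multisite analysis | minimax lower bound | maximum mean discrepancy | stratification

> **Significance.** Finer stratification protects a pooled analysis against confounding but leaves fewer participants in each comparison. We calculate the worst-case cost of this choice for affine corrections, equal-sized strata and the Gaussian kernel. Strata are free, up to a constant factor, until they outnumber the features. The cost then rises, levels off, and rises again.

Measurements from different laboratories often have to be recalibrated before they are combined. Zhou et al. (1), extending ref. 2, estimate the recalibration by minimizing the empirical MMD (3), and use the minimum to test whether pooling is justified. Under regularity assumptions, they show that the remaining MMD vanishes at rate $\sqrt{\log n/n}$. Their identifiability condition asks for agreement conditionally on covariates such as age and diagnosis, and they accordingly draw subsamples from $d$ covariate groups. Their rates, however, concern a single pair of distributions. They do not say what it costs to achieve or verify agreement within the groups.

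Later work gives dimension-free $n^{-1/2}$ bounds for minimum-MMD estimation when the transformed distribution is known exactly (4, 5). Ni and Huo (6) treat the case where both distributions are sampled, with uniform bounds in terms of the complexity of the transformation class. Kernel learning provides related bounds through pseudo-dimension and Rademacher chaos (7–9), with a parameter count of order $p^2$ for a general covariance matrix. Lower bounds are known for estimating one fixed MMD (10). These results do not determine the joint effect of dimension, stratification and an unknown correction.

In this paper, we (*i*) prove a lower bound of order $\min\{1,(p+\sqrt{pd})/n\}$ using bounded data and well-conditioned corrections; (*ii*) construct instances that force the further term $\min(d,p\log m)/n$; and (*iii*) show that a stratified MMD criterion attains these bounds, with no logarithmic gap.

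## Problem Setting

In stratum $j\le d$, site $S$ supplies $X_{j1},\dots,X_{jm}\sim P_j$ and site $T$ supplies $Y_{j1},\dots,Y_{jm}\sim Q_j$. All observations are independent, $m\ge2$ and $n=dm$. An *instance* is any collection $(P_j,Q_j)_{j\le d}$ of distributions on $\mathbb R^p$.

Let $\mathcal K(x,y)=e^{-|x-y|^2/2}$. Other bandwidths reduce to this one by rescaling. For signed measures, put $\langle\alpha,\beta\rangle=\iint\mathcal K\,d\alpha\,d\beta$, so that $\|P-Q\|$ is the MMD. For an affine map $h(x)=Wx+b$, write $hP$ for the image of $P$ and define
$$\Delta(h)=\frac1d\sum_{j=1}^d\|hP_j-Q_j\|^2,\qquad \Delta_*=\inf_h\Delta(h).$$
Condition *ii* of Theorem 1 in ref. 1, with $T$ as the reference site, becomes
$$H_0:\ \text{there is an affine } h \text{ with } hP_j=Q_j\text{ for all }j.$$
Matching the merged strata is a weaker requirement. For example, it cannot detect that two strata have been interchanged.

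Throughout, $c$ and $C$ denote positive absolute constants, and
$$R=\min\Big\{1,\ \frac{p+\sqrt{pd}+H}{n}\Big\},\qquad H=\min(d,\ p\log m).$$

**Definition.** The problem is *hard at level* $r$ if both of the following hold.

*i*) For every estimator $\hat h$ taking values in the affine maps, some instance in $H_0$ has $\mathbb E\Delta(\hat h)\ge r$.

*ii*) For every test, there are an instance in $H_0$ and an instance with $\Delta_*\ge r$ whose error probabilities sum to at least $3/4$.

## Limits on Correcting Distributional Shift

**Theorem 1.** *For all $p\ge5$, $d\ge1$ and $m\ge2$, the problem is hard at level $cR$.*

The theorem combines two constructions, which are analyzed in *SI Appendix, S.2* and *S.3*.

**A Hidden Rescaling.** In the first construction, the correction swaps and stretches coordinates according to hidden signs. Each stratum also carries a weak asymmetry of unknown sign.

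**Proposition 1.** *For $p\ge5$, the problem is hard at level $c\min\{1,(p+\sqrt{pd})/n\}$. The instances can be supported in the unit ball, with true corrections that are linear and have singular values in $\{1,2\}$.*

Some stretching is needed for this. If $d=1$ and only isometries are allowed, the empirical measure $\hat P$ satisfies $\|h\hat P-hP\|=\|\hat P-P\|$, so the squared error is $O(1/n)$ in every dimension.

**A Hidden Projection.** In the second construction, each stratum puts small masses on many lines through the origin. The correction collapses one of these lines to a point, and the images of the others reveal almost nothing about which line it was.

**Proposition 2.** *There is an absolute constant $C_1\ge1$ such that, if $p\ge5$ and $H\ge C_1\sqrt{pd}$, the problem is hard at level $cH/n$.*

If $H<C_1\sqrt{pd}$, Proposition 1 gives Theorem 1. Otherwise $p\le\sqrt{pd}\le H$, and Proposition 2 gives it.

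## A Procedure That Attains the Limits

Put $\zeta_{ji}(h)=\delta_{h(X_{ji})}-\delta_{Y_{ji}}$, and average the unbiased statistic of ref. 3 over strata:
$$\hat\Delta(h)=\frac1{n(m-1)}\sum_j\sum_{i\ne i'}\langle\zeta_{ji}(h),\zeta_{ji'}(h)\rangle .$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, for all $p,d\ge1$, $m\ge2$ and every instance,*
$$\mathbb E\sup_h\Big(|\hat\Delta(h)-\Delta(h)|-\tfrac12\Delta(h)\Big)_+\le C_0R.\tag{1}$$
*If $\hat h$ minimizes $\hat\Delta$ to within $1/n$, then $\mathbb E\Delta(\hat h)\le3\Delta_*+CR$. For $\alpha\in(0,1)$, the test that rejects when $\inf_h\hat\Delta(h)>C_0R/\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\Delta_*>4C_0R/\alpha$.*

The proof is in *SI Appendix, S.4* and *S.5*. Its main step is a logarithm-free bound for a sum of $d$ independent chaos processes that share one parameter. Table 1 summarizes Theorems 1 and 2.

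**Table 1. Minimax order of the squared error, before truncation at 1 ($p\ge5$, $m\ge3$)**

| Number of strata | Order |
|---|---|
| $d\le p$ | $p/n$ |
| $p\le d\le p\log m$ | $d/n$ |
| $p\log m\le d\le p\log^2m$ | $p\log m/n$ |
| $d\ge p\log^2m$ | $\sqrt{pd}/n$ |

**Remark.** Substituting empirical measures into $\Delta$ gives a criterion within $8/m$ of $\hat\Delta$. That criterion is therefore also optimal when $d\le p\log m$ or $d=1$. For $d=1$, it is the criterion of ref. 1 with one site held fixed.

## Discussion

For fixed $p\ge5$ and bounded $d$, the optimal MMD error is $n^{-1/2}$. For fixed $p\ge5$ and $d\asymp\log n$, it is $\sqrt{\log n/n}$. Whether the logarithm can be removed thus depends on the stratification. The Alzheimer's disease study in ref. 1 has eight features and six groups. A balanced design with those dimensions lies in the first row of Table 1.

These are worst-case results. The lower bounds use corrections that mix features, and do not cover models restricted to featurewise calibration. Proposition 2 also uses singular corrections and measurements spread over many orders of magnitude. We do not know whether its term is needed for bounded data and well-conditioned maps. Finally, we make no claim that $\hat\Delta$ can be minimized efficiently.

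## SI Appendix

Auxiliary notation is local to each section. Random signs are uniform and independent unless stated otherwise.

### S.1. Preliminaries

**Reduction to five rows.** For $x\in\mathbb R^5$, let $\Omega(x)=\mathbb E\cos(\vartheta\cdot x)$, where $\vartheta$ is uniform on the unit sphere. This function is positive definite, and $\Omega(x)=\omega(|x|)$ with $\omega(t)=3(\sin t-t\cos t)/t^3$. If $G$ is a $5\times p$ standard Gaussian matrix, then $G^\top\vartheta$ is standard Gaussian. Hence
$$\mathbb E\,\Omega(Gx)=e^{-|x|^2/2}.$$
The function $\Omega$ comes from Schoenberg's representation (13). One-dimensional analogues of this identity are used in kernel slicing (14).

Let $q=2p+1$. Lift points of site $S$ to $(x,1,0)\in\mathbb R^q$ and points of site $T$ to $(0,0,y)$. The matrix $A=(W,b,I)$ maps these to $h(x)$ and $y$. For $B\in\mathbb R^{5\times q}$, put $\langle\alpha,\beta\rangle_B=\iint\Omega(B(z-z'))\,d\alpha(z)\,d\beta(z')$. Then
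$$\langle A\alpha,A\beta\rangle=\mathbb E_G\langle\alpha,\beta\rangle_{GA}.\tag{2}$$
By Jensen's inequality, the supremum over $h$ of a convex function of such inner products is at most the corresponding supremum over $B$.

**Lemma 1.** *For every probability measure $\mu$ on $\mathbb R^q$ and $\delta\in(0,1]$, the functions $z\mapsto\Omega(Bz)$ have a $\delta$-net in $L^2(\mu)$ of log-cardinality at most $Cp\log(2/\delta)$.*

*Proof.* A class of sets defined by one polynomial inequality of bounded degree with $r$ real parameters has VC dimension at most $Cr$ (17). Thus the sets $\{(z,\tau):|Bz|^2\le\tau^2\}$ have VC dimension at most $Cp$; compare the low-rank count in ref. 7. A class of VC dimension $V$ has $L^2$ $\delta$-nets of log-cardinality at most $CV\log(2/\delta)$ under every probability measure (18).

Since $\omega'(t)=O(t^{-2})$ at infinity, $\omega'$ is integrable, and
$$\Omega(Bz)=-\int_0^\infty\mathbf 1\{|Bz|\le\tau\}\,\omega'(\tau)\,d\tau .$$
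Take a net for the sets under the product of $\mu$ and the normalized measure $|\omega'|\,d\tau$, and apply Jensen's inequality. ∎

The next lemma uses the offset argument of ref. 15.

**Lemma 2.** *For $i\le N$, let $\alpha_i,\beta_i$ be signed measures on $\mathbb R^q$ with total variation norms at most $a$ and $2$, respectively, where $a\ge1$. For random signs $\sigma_i$ and $\eta\in(0,1]$,*
$$\mathbb E\sup_B\Big(\sum_i\big[\sigma_i\langle\alpha_i,\beta_i\rangle_B-\eta\|\alpha_i\|_B^2\big]\Big)_+\le\frac{Cp}\eta\log\big(2a(1+N/p)\big).$$

*Proof.* Let $\mu$ be the average of the laws of $z-z'$ under the normalized measures $|\alpha_i|\otimes|\beta_i|$ and $|\alpha_i|\otimes|\alpha_i|$, omitting any that vanish. Use Lemma 1 with $\delta^{-1}=a^2(1+N/p)$. Moving $B$ to the net changes the sum by at most $4Na^2\delta\le4p$.

For fixed $B$, call the sum $Z_B$. Since $|\langle\alpha_i,\beta_i\rangle_B|\le2\|\alpha_i\|_B$, we have $\mathbb Ee^{\eta Z_B/2}\le1$. The expected maximum of $(Z_B)_+$ over a net $\mathcal N$ is therefore at most $(2/\eta)\log(1+|\mathcal N|)$. ∎

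**A weakly observed sign.** Suppose that, given a random sign $\sigma$, we see $r\ge2$ independent observations with densities $1+\sigma\delta g_i$. Here each $g_i$ takes values $\pm1$ and has mean zero under the base probability measure. Let $q_\pm$ be the joint densities, and let $\tau=(q_+-q_-)/(q_++q_-)$ be the posterior mean of $\sigma$. Then
$$\mathbb E\tau^2\le\int(\sqrt{q_+}-\sqrt{q_-})^2=2\big(1-(1-\delta^2)^{r/2}\big)\le r\delta^2.\tag{3}$$
Both testing bounds use the second-moment method for mixtures (11), with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

### S.2. Proof of Proposition 1

**Construction.** Let $k=\lfloor(p-1)/4\rfloor\ge p/8$. Label $4k+1$ coordinate vectors as $e_0$, $e_{a,s}$ and $f_{b,t}$, where $a,b\le k$ and $s,t=\pm1$. Let $P^0$ be the law of
$$X=\tfrac15\big(x_0e_0+\iota e_{a,s}+\iota'f_{b,t}\big),$$
where $a,b$ are uniform and $x_0,s,t,\iota,\iota'$ are random signs, all independent. This law is symmetric about the origin.

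Set $\delta^2=c_1\min\{1,\max(p,\sqrt{pd})/n\}$, with $c_1$ a small absolute constant. For $\theta=(\phi,\psi)\in\{\pm1\}^{2k}$ and $\sigma=\pm1$, define
$$g_\theta(X)=x_0\,s\,t\,\phi_a\psi_b,\qquad P^{\theta,\sigma}=(1+\sigma\delta g_\theta)P^0.$$
Put $w(1)=1$ and $w(-1)=2$. Let $W_\theta$ act by
$$e_{a,s}\mapsto w(s\phi_a)\,e_{a,s\phi_a},\qquad f_{b,t}\mapsto w(t\psi_b)\,f_{b,t\psi_b},$$
fixing the other coordinates. The substitution $(s,t)\to(s\phi_a,t\psi_b)$ shows that $Q^\sigma=W_\theta P^{\theta,\sigma}$ and $Q^0=W_\theta P^0$ do not depend on $\theta$. Both are supported in $|y|\le3/5$.

Draw $\theta$ and $\sigma_1,\dots,\sigma_d$ uniformly. The null prior takes $(P_j,Q_j)=(P^{\theta,\sigma_j},Q^{\sigma_j})$. The alternative prior takes $(P_j,Q_j)=(P^0,Q^{\sigma_j})$.

**Separation.** We claim that, for $\delta$ below an absolute constant,
$$\|hP^0-Q^\sigma\|\ge c_2\delta\quad\text{for all affine }h\text{ and }\sigma=\pm1,\tag{4}$$
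where $c_2$ does not depend on $c_1$.

Write $\mu_Q(x)=\int\mathcal K(x,y)\,dQ(y)$. The Fourier representation of $\mathcal K$ and Cauchy–Schwarz give $|\mu_Q-\mu_{Q'}|\le\|Q-Q'\|$. They also bound the first and third derivatives of $\mu_Q-\mu_{Q'}$ along $e_0$ by $\sqrt{15}\,\|Q-Q'\|$. The law $hP^0$ and the function $\mu_{hP^0}$ are symmetric about $z=h(0)$. Write $z=(z_0,z')$, separating the $e_0$ coordinate.

First suppose that $|z|\le c_3$, a small constant. Take $\theta=(1,\dots,1)$ and $W_\theta X=(x_0/5,Y')$ with $X\sim P^0$. Then
$$\mu_{Q^\sigma}(u,z')=A_0F_0(u)+\sigma\delta A_1F_1(u),$$
where, for $r=0,1$,
$$F_r(u)=\mathbb E\big[x_0^re^{-(u-x_0/5)^2/2}\big],\qquad A_r=\mathbb E\big[(st)^re^{-|z'-Y'|^2/2}\big].$$
At $z'=0$, we have $A_1=(e^{-1/50}-e^{-4/50})^2/4>0$. Since $A_1$ is 1-Lipschitz in $z'$, it is at least $c$ when $c_3$ is small.

The first and third derivatives of $\mu_{Q^\sigma}(\cdot,z')$ at $z_0$ form the vector
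$$\begin{pmatrix}F_0'(z_0)/z_0&F_1'(z_0)\\F_0'''(z_0)/z_0&F_1'''(z_0)\end{pmatrix}\begin{pmatrix}A_0z_0\\\sigma\delta A_1\end{pmatrix}.$$
Because $F_0$ is even, the matrix extends continuously to $z_0=0$. With $v=1/5$, its determinant there is
$$e^{-v^2}\big[(v^2-1)(v^3-3v)-v(v^4-6v^2+3)\big]=2v^3e^{-v^2}\ne0 .$$
For small $c_3$, the vector therefore has norm at least $c\delta$. The same derivatives of $\mu_{hP^0}$ vanish by symmetry, which proves (4) in this case.

Now suppose that $|z|>c_3$. For $Y\sim Q^0$,
$$\mu_{Q^0}(x)=e^{-|x|^2/2}\,\mathbb E\big[e^{-|Y|^2/2}\cosh(x\cdot Y)\big]\le\mu_{Q^0}(0)\,e^{-|x|^2/4}.$$
Also $\mu_{Q^0}(0)\ge1/2$, $|\mu_{Q^\sigma}-\mu_{Q^0}|\le\delta$ and $\mu_{hP^0}(0)=\mu_{hP^0}(2z)$. Consequently
$$2\|hP^0-Q^\sigma\|\ge\tfrac12(1-e^{-c_3^2})-2\delta,$$
which gives (4) for small $\delta$. In particular, every alternative has $\Delta_*\ge c_2^2\delta^2$.

**Testing.** Given $\theta$, the likelihood ratio of the null to the alternative mixture is
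$$\prod_j\mathbb E_{\sigma_j}\Big[\prod_i\big(1+\sigma_j\delta g_\theta(X_{ji})\big)\,\Big|\,Y_{j1},\dots,Y_{jm}\Big].$$
For an independent copy $\tilde\theta$, put
$$\rho=\int g_\theta g_{\tilde\theta}\,dP^0=\rho_1\rho_2,\qquad\rho_1=\phi\cdot\tilde\phi/k,\quad\rho_2=\psi\cdot\tilde\psi/k .$$
Let $x=m\delta^2$. Let $\sigma,\tilde\sigma$ be independent draws from the posterior of $\sigma_j$ given the $Y_{ji}$. By (3), $\eta=\mathbb E\sigma\tilde\sigma$ lies in $[0,\min(1,x)]$. Each stratum contributes to the second moment the factor
$$\mathbb E(1+\sigma\tilde\sigma\delta^2\rho)^m\le\cosh(x\rho)+\eta\sinh(x\rho)\le e^{2\min(x,x^2)|\rho|}.\tag{5}$$
For the last step, the middle expression is at most both $e^{x|\rho|}$ and $e^{x^2\rho^2/2}(1+x^2|\rho|)$.

Our choice of $\delta$ gives $\lambda:=2d\min(x,x^2)\le2c_1p\le16c_1k$. Each $\rho_i$ is an average of $k$ random signs, and the two are independent. Therefore
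$$1+\chi^2\le\mathbb Ee^{\lambda(\rho_1^2+\rho_2^2)/2}\le(1-\lambda/k)^{-1}.$$
For small $c_1$, the mixtures are within $1/4$ in total variation. This proves part *ii* of the definition.

**Estimation.** Work under the null prior. Fix $j$, and let $\mathcal F$ consist of all the data together with $\sigma_j$. The mutual information $I(\theta;\mathcal F)$ is at most the average Kullback–Leibler divergence of the law of $\mathcal F$ given $\theta$ from its law under the alternative.

Use $\mathrm{KL}\le\log(1+\chi^2)$ in each stratum. Stratum $j$ contributes at most $x$, and (5) with $\rho=1$ bounds the others. Hence $I(\theta;\mathcal F)\le\lambda+x\le3c_1p$.

Let $\bar g=\mathbb E[g_\theta\mid\mathcal F]$. Jensen's inequality, Pinsker's inequality and the independence of the $\phi_a$ give
$$\mathbb E\|\bar g\|_{L^2(P^0)}^2\le\frac1k\sum_a\mathbb E\big(\mathbb E[\phi_a\mid\mathcal F,\psi]\big)^2\le\frac2kI(\theta;\mathcal F)\le48c_1 .$$
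By conditional Jensen and (4), any estimator satisfies
$$\mathbb E\|\hat hP_j-Q_j\|\ge\mathbb E\big\|\hat hP^0-Q^{\sigma_j}+\sigma_j\delta\,\hat h(\bar gP^0)\big\|\ge\delta\big(c_2-\sqrt{48c_1}\big).$$
Take $c_1$ small, square, and average over $j$. This proves part *i*. ∎

### S.3. Proof of Proposition 2

**Parameters.** We choose a small constant $c_4\le1/8$ and then a large constant $C_1$. Since $H\le d$, the hypothesis implies
$$\log m\ge H/p\ge C_1^2,\qquad\sqrt{pd}\le d/C_1.$$
Choose an even integer $J$ with $c_4H/p\le\log J\le2c_4H/p$, and put
$$\varepsilon^2=\frac{p\log J}{48n}.$$
Then $\varepsilon^2\asymp H/n$, $8m\varepsilon^2\le1/4$ and $2J\varepsilon\le2m^{-1/4}\le1/2$. Increasing $C_1$ makes $J$ as large as we wish.

For $x\ne0$, let $\Lambda_x$ be the law of $\pm e^Ux$, with a random sign and $U$ uniform on $[L,2L]$. For every real $r\neq0$,
$$\mathrm{TV}(\Lambda_{rx},\Lambda_x)\le\big|\log|r|\big|/L.$$
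Moreover, $\|\Lambda_x\|\to0$ as $L\to\infty$. We choose $L$ last, and $o(1)$ refers to this limit with everything else fixed. All priors below are finite, so the $o(1)$ terms are uniform over them.

**Construction.** Let $k=\lfloor p/2\rfloor\ge p/3$, and label $2k$ coordinate vectors $e_a,f_b$ with $a,b\le k$. Group the strata into $N=\lfloor d/2\rfloor$ pairs $(j,\pm)$. A leftover stratum receives $\delta_0$ at both sites.

Independently for each pair, draw $a_j,b_j$ uniformly, and draw $v_j:\mathbb Z_J\to\{\pm1\}$ uniformly among functions with sum zero. Call these variables the *design*. For integers $-J\le t<J$, put $x_{jt}=2^tf_{b_j}-e_{a_j}$. Reading $v_j$ periodically, define the probability measures
$$P_j^\pm=(\tfrac12-\varepsilon)\delta_0+(\tfrac12+\varepsilon-2J\varepsilon)\Lambda_{e_1}+\varepsilon\sum_t(1\pm v_j(t))\Lambda_{x_{jt}},$$
$$Q^\sigma=(\tfrac12+\sigma\varepsilon)\delta_0+(\tfrac12-\sigma\varepsilon)\Lambda_{e_1}.$$

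For the null prior, draw $\theta=(\phi,\psi)$ uniformly from $\{0,\dots,J-1\}^{2k}$. Let $h_\theta$ be the linear map with $e_a\mapsto2^{\phi_a}e_1$ and $f_b\mapsto2^{\psi_b}e_1$ that annihilates any remaining coordinate. Set $Q_j^\pm=h_\theta P_j^\pm$, so that $H_0$ holds exactly.

The map $h_\theta$ annihilates $x_{jt}$ precisely when $t=\phi_{a_j}-\psi_{b_j}$. It sends $e_1$ and every other $x_{jt}$ to nonzero multiples of $e_1$. Therefore
$$\mathrm{TV}(Q_j^\pm,Q^{\pm\sigma_j})=o(1),\qquad\sigma_j=\sigma_j(\theta):=v_j(\phi_{a_j}-\psi_{b_j}).\tag{6}$$

For the alternative prior, set $Q_j^\pm=Q^{\pm\sigma_j}$, where the $\sigma_j$ are random signs independent of the design.

**Indistinguishability.** Fix one pair $j_0$. We show that
$$\text{the two joint laws of (design, data, }\sigma_{j_0})\text{ are within }1/8\text{ in total variation.}\tag{7}$$
The overlap calculation is modeled on those for random graph coloring (12).

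Given the design, the data from site $S$ are independent of the rest and have the same law under both priors. By (6), we may replace the null laws at site $T$ by $Q^{\pm\sigma_j(\theta)}$ at a cost of $o(1)$.

Let $\tau_j$ be the posterior mean of $\sigma_j$ under the alternative, and let $\eta_j=\mathbb E\tau_j^2$. Then $\eta_{j_0}=1$, and (3) gives $\eta_j\le8m\varepsilon^2$ for $j\ne j_0$. The likelihood ratio is $\mathbb E_\theta\prod_j(1+\sigma_j(\theta)\tau_j)$.

Let $\tilde\theta$ be an independent copy of $\theta$. Let $\pi$ and $\pi'$ be the empirical distributions on $\mathbb Z_J$ of $(\phi_a-\tilde\phi_a)_a$ and $(\psi_b-\tilde\psi_b)_b$. These $2k$ differences are independent and uniform. Since
$$\mathbb Ev_j(t)v_j(t')=\frac{J\,\mathbf 1\{t\equiv t'\}-1}{J-1},$$
we obtain
$$1+\chi^2=\mathbb E\prod_j\Big(1+\frac{\eta_jJ}{J-1}\big(\pi\cdot\pi'-\tfrac1J\big)\Big)\le\mathbb E\exp\Big(\lambda k\big(\pi\cdot\pi'-\tfrac1J\big)\Big),$$
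where
$$\lambda=\frac{J\sum_j\eta_j}{(J-1)k}\le\frac{8n\varepsilon^2+2}k\le\tfrac12\log J+1 .$$

Let $u$ be the uniform probability vector on $\mathbb Z_J$. Given $\pi'$, the variable $k(\pi\cdot\pi'-1/J)$ is a sum of $k$ independent centered terms. Each is bounded by 1 and has variance $|\pi'-u|^2/J$. Using $e^{\lambda z}\le1+\lambda z+e^\lambda z^2$ for $|z|\le1$, we find
$$1+\chi^2\le\mathbb E\exp\big(eJ^{-1/2}\,k|\pi'-u|^2\big).$$
The variable $\sqrt k\,|\pi'-u|$ has mean at most 1. By the bounded differences inequality, it exceeds $1+z$ with probability at most $e^{-z^2}$. Thus the right side tends to 1 as $J\to\infty$, uniformly in $k$. This proves (7) for large $C_1$ and $L$.

**Testing.** Put $\alpha_j=\sum_tv_j(t)\Lambda_{x_{jt}}$ and $\beta=\delta_0-\Lambda_{e_1}$, so that $\|\beta\|=1+o(1)$. Subtract the discrepancies of the two strata in each pair, and use $\|y\|^2+\|y'\|^2\ge\frac12\|y-y'\|^2$. Under either prior, uniformly in $h$,
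$$\Delta(h)\ge\frac{2\varepsilon^2}d\sum_{j\le N}\|h\alpha_j-\sigma_j\beta\|^2-o(1).\tag{8}$$

Under the alternative, condition on the design. Apply (2) and Lemma 2 with $a=2J$ and $\eta=1/2$:
$$\mathbb E\sup_h\Big(\sum_j\big[2\sigma_j\langle h\alpha_j,\beta\rangle-\|h\alpha_j\|^2\big]\Big)_+\le Cp\log\big(4J(1+d/p)\big)\le Cd\,(c_4+C_1^{-1}).$$
Choose the constants so that this is at most $N/32$. With probability at least $15/16$, the sum in (8) is then at least $N(\|\beta\|^2-1/2)$ for every $h$, and hence $\Delta_*\ge c\varepsilon^2$. By (7), the worst-case errors of any test sum to at least $1-1/8-1/16>3/4$.

**Estimation.** Given $\hat h$ and the design, guess $\sigma_j$ by the sign of $\langle\hat h\alpha_j,\beta\rangle$. Under the alternative, (3) shows that any guess based on the data and design is wrong with probability at least $(1-\sqrt{8m\varepsilon^2})/2\ge1/4$.

By (7) with $j_0=j$, the guess is wrong with probability at least $1/8$ under the null. A wrong guess implies $\|\hat h\alpha_j-\sigma_j\beta\|\ge\|\beta\|$. Thus (8) gives $\mathbb E\Delta(\hat h)\ge c\varepsilon^2$ under the null prior, for large $L$. ∎

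### S.4. A Chaos Bound over Many Strata

**Lemma 3.** *Let $\mathcal T$ be finite and $v\ge1$. For $j\le d$ and $t\in\mathcal T$, let $M_j(t)$ be an $m\times m$ matrix with $\|M_j(t)\|_F\le1$. Suppose that for every probability vector $w$ and integer $k\ge1$, the set $\mathcal T$ has a $2^{-k}$-net of size at most $e^{vk}$ in the pseudometric*
$$\Big(\sum_jw_j\|M_j(t)-M_j(t')\|_F^2\Big)^{1/2}.$$
*Let $Z_j(t)=\sigma_j^\top M_j(t)\sigma_j'$, where $\sigma_j,\sigma_j'$ are independent vectors of random signs. Then*
$$\mathbb E\max_t\Big|\sum_jZ_j(t)\Big|\le C(v+\sqrt{vd}).$$

Direct chaining loses logarithms of $d$, because an increment may be concentrated on a few strata. We remove those strata, in the spirit of adaptive truncation (16), and control them with nets weighted by the sizes of the $Z_j(t)$ themselves.

*Proof.* The Hanson–Wright inequality (19) gives, for any matrix $M$ and $x>0$,
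$$\mathbb P\big(|\sigma^\top M\sigma'|>C(\|M\|_F\sqrt x+\|M\|_{\rm op}\,x)\big)\le2e^{-x}.$$

*Step 1: Chaining outside an exceptional set.* Fix $w$ and $\Gamma\ge1$. Let $\pi_kt$ be a nearest point to $t$ in the $k$th net, and interpret $M_j(\pi_0t)$ as 0. Put $I_{jk}(t)=M_j(\pi_kt)-M_j(\pi_{k-1}t)$.

For each $k$, the array $(I_{jk}(t))_j$ takes at most $e^{2vk}$ values, and $\sum_jw_j\|I_{jk}(t)\|_F^2\le9\cdot4^{-k}$. If $w_j>0$, then $M_j(t)=\sum_kI_{jk}(t)$. By Markov's inequality, the set
$$E(t)=\{j:\|I_{jk}(t)\|_F>\Gamma2^{-k/2}\text{ for some }k\}$$
has $w$-mass at most $9/\Gamma^2$. Outside it, $\|I_{jk}(t)\|_F\le a_k:=\min(2,\Gamma2^{-k/2})$.

Fix $u\ge1$ and $s\in\{0,\pm1\}^d$ supported where $w>0$. Apply Hanson–Wright with $x=3vk+u$ to the block-diagonal matrices with blocks $s_jI_{jk}(t)$, and take a union bound. With probability at least $1-2e^{-u}$, every $t$ with $E(t)\cap\operatorname{supp}s=\emptyset$ satisfies
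$$\Big|\sum_js_jZ_j(t)\Big|\le C\sum_k\big[F_k\sqrt{vk+u}+a_k(vk+u)\big].\tag{9}$$
Here $F_k$ is any bound on $(\sum_js_j^2\|I_{jk}(t)\|_F^2)^{1/2}$ over these $t$.

*Step 2: A fixed set of strata.* We show that if $|S|=\ell\ge1$, then with probability at least $1-4e^{-u}$,
$$\max_t\sum_{j\in S}|Z_j(t)|\le C(v+\ell+u).\tag{10}$$

Consider all vectors $(g_j)_{j\in S}$ of positive integers. At most $(eG/\ell)^\ell$ of them have sum $G$. For each such vector and each of the $3^\ell$ choices of $s$ supported in $S$, apply (9) with $w=g/G$, $\Gamma=5$ and $F_k=\sqrt\ell\,a_k$. Replace $u$ by $u+\ell\log(3eG/\ell)+2\log G$. The total failure probability is at most $2e^{-u}\sum_GG^{-2}\le4e^{-u}$.

Suppose that none of these bounds fails. Given $t$, choose $g_j=\lfloor|Z_j(t)|\rfloor+1$. Choose $s_j=\operatorname{sign}Z_j(t)$ on $S\setminus E(t)$ and $s_j=0$ elsewhere. Since $E(t)$ has $w$-mass below $1/2$ and $\log G\le\ell\log(eG/\ell)$,
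$$G/2-\ell\le\sum_js_jZ_j(t)\le C\big(v+u+\ell\log(eG/\ell)\big).$$
The last logarithmic term, including its constant, is at most $G/4+C'\ell$. Hence $G\le C(v+u+\ell)$, which proves (10). If $d\le v$, taking $S=\{1,\dots,d\}$ proves the lemma.

*Step 3: The case $d>v$.* Take $w$ uniform and $\Gamma=3d/v$. Then $|E(t)|\le\ell:=v^2/d\le v$. The number of subsets of at most this size is at most $(ed/\ell)^\ell\le e^{2v}$. A union bound in (10) therefore gives
$$\mathbb E\max_t\sum_{j\in E(t)}|Z_j(t)|\le Cv.$$
Now apply (9) to the indicators of the complements of these subsets, with $F_k=3\sqrt d\,2^{-k}$ and with $u+2v$ in place of $u$. Since $\sum_kka_k\le C\log^2(e\Gamma)$, integrating the tail gives
$$\mathbb E\max_t\Big|\sum_{j\notin E(t)}Z_j(t)\Big|\le C\big(\sqrt{vd}+v\log^2(3ed/v)\big)\le C\sqrt{vd}.\qquad∎$$

### S.5. Proof of Theorem 2

By (2), it suffices to prove (1) with the inner products $\langle\cdot,\cdot\rangle_B$ and a supremum over $B$. All quantities are continuous in $B$, so uniform bounds for finite sets of matrices extend to all matrices.

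Let $\zeta_{ji}$ be the difference of the point masses at the lifts of $X_{ji}$ and $Y_{ji}$. Put $\gamma_j=\mathbb E\zeta_{ji}$ and $\xi_{ji}=\zeta_{ji}-\gamma_j$. Then $\Delta_B=d^{-1}\sum_j\|\gamma_j\|_B^2$ and $\hat\Delta_B-\Delta_B=2L_B+U_B$, where
$$L_B=\frac1n\sum_{j,i}\langle\gamma_j,\xi_{ji}\rangle_B,\qquad U_B=\frac1{n(m-1)}\sum_j\sum_{i\ne i'}\langle\xi_{ji},\xi_{ji'}\rangle_B .$$

**The quadratic term.** We use the decoupling inequality (ref. 20, Theorem 3.1.1). For independent $Z_i$ and Banach-space-valued kernels $f_{ii'}$, it bounds $\mathbb E\|\sum_{i\ne i'}f_{ii'}(Z_i,Z_{i'})\|$ by $C\,\mathbb E\|\sum_{i\ne i'}f_{ii'}(Z_i,Z'_{i'})\|$, where $Z'$ is an independent copy. Decoupling and then symmetrizing in each copy gives
$$\mathbb E\sup_B|U_B|\le\frac Cn\,\mathbb E\sup_B\Big|\sum_j\sigma_j^\top M_j(B)\sigma_j'\Big| .$$
Here $M_j(B)$ has zero diagonal and off-diagonal entries $\langle\zeta_{ji},\zeta'_{ji'}\rangle_B/(4m)$.

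Each of these inner products is a signed sum of four values $\Omega(Bz)$. Thus $\|M_j(B)\|_F\le1$. Given the data and a weight vector $w$, the pseudometric of Lemma 3 is bounded by an $L^2(\mu)$ distance between the functions $\Omega(B\,\cdot)$, for some probability measure $\mu$. Lemmas 1 and 3, with $v=Cp$, yield
$$\mathbb E\sup_B|U_B|\le C(p+\sqrt{pd})/n.\tag{11}$$

**The linear term.** We give two bounds. First, with $\bar\xi_j=m^{-1}\sum_i\xi_{ji}$,
$$2|L_B|-\tfrac12\Delta_B\le\frac2d\sum_j\|\bar\xi_j\|_B^2\le2|U_B|+\frac{32d}n.\tag{12}$$

Second, $\Delta_B$ is deterministic, so symmetrization gives, for either sign,
$$\mathbb E\sup_B\big(\pm2L_B-\tfrac12\Delta_B\big)\le\frac4n\,\mathbb E\sup_B\sum_{j,i}\Big[\sigma_{ji}\langle\gamma_j,\zeta_{ji}\rangle_B-\tfrac18\|\gamma_j\|_B^2\Big].$$
Both suprema on the left are nonnegative, as $B=0$ shows. Add the two inequalities and apply Lemma 2 conditionally on the data:
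$$\mathbb E\sup_B\big(2|L_B|-\tfrac12\Delta_B\big)\le\frac{Cp}n\log\big(4(1+n/p)\big)\le\frac{C(p\log m+p+\sqrt{pd})}n.\tag{13}$$
Combine (11) with the better of (12) and (13), and with the trivial bound $|\hat\Delta-\Delta|\le8$. This proves (1).

**Estimation and testing.** Let $\Xi$ be the supremum in (1). For every $h$,
$$\tfrac12\Delta(h)-\Xi\le\hat\Delta(h)\le\tfrac32\Delta(h)+\Xi .$$
Hence $\Delta(\hat h)\le3\Delta_*+4\Xi+2/n$, and $1/n\le R$. Moreover, $\inf_h\hat\Delta\le\Xi$ under $H_0$, while $\inf_h\hat\Delta\ge\Delta_*/2-\Xi$ always. Markov's inequality gives $\mathbb P(\Xi>C_0R/\alpha)\le\alpha$, which proves both statements about the test. ∎

## References

1. Zhou HH, Singh V, Johnson SC, Wahba G, Alzheimer's Disease Neuroimaging Initiative (2018) Statistical tests and identifiability conditions for pooling and analyzing multisite datasets. *Proc Natl Acad Sci USA* 115:1481–1486.
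2. Zhou HH, et al. (2016) Hypothesis testing in unsupervised domain adaptation with applications in Alzheimer's disease. *Adv Neural Inf Process Syst* 29.
3. Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. *J Mach Learn Res* 13:723–773.
4. Briol FX, Barp A, Duncan AB, Girolami M (2019) Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
5. Chérief-Abdellatif BE, Alquier P (2022) Finite sample properties of parametric MMD estimation: Robustness to misspecification and dependence. *Bernoulli* 28:181–213.
6. Ni Y, Huo X (2024) A uniform concentration inequality for kernel-based two-sample statistics. arXiv:2405.14051.
7. Srebro N, Ben-David S (2006) Learning bounds for support vector machines with learned kernels. *Proc COLT*.
8. Ying Y, Campbell C (2010) Rademacher chaos complexities for learning the kernel problem. *Neural Comput* 22:2858–2886.
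9. Sriperumbudur BK, Fukumizu K, Gretton A, Lanckriet GRG, Schölkopf B (2009) Kernel choice and classifiability for RKHS embeddings of probability distributions. *Adv Neural Inf Process Syst* 22.
10. Tolstikhin I, Sriperumbudur BK, Schölkopf B (2016) Minimax estimation of maximum mean discrepancy with radial kernels. *Adv Neural Inf Process Syst* 29.
11. Ingster YI, Suslina IA (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models* (Springer).
12. Achlioptas D, Naor A (2005) The two possible values of the chromatic number of a random graph. *Ann Math* 162:1335–1351.
13. Schoenberg IJ (1938) Metric spaces and completely monotone functions. *Ann Math* 39:811–841.
14. Hertrich J (2024) Fast kernel summation in high dimensions via slicing and Fourier transforms. *SIAM J Math Data Sci* 6.
15. Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *Proc COLT*.
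16. Ossiander M (1987) A central limit theorem under metric entropy with $L_2$ bracketing. *Ann Probab* 15:897–919.
17. Goldberg PW, Jerrum MR (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach Learn* 18:131–148.
18. Haussler D (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J Combin Theory Ser A* 69:217–232.
19. Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron Commun Probab* 18.
20. de la Peña VH, Giné E (1999) *Decoupling: From Dependence to Independence* (Springer).
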